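\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{{\bar A}}
\newcommand{\tp}{\tilde p}
\newcommand{\tX}{\tilde X}

\title{On the Exact Cost of Modality Sub-Sampling in Multimodal VAEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixture-based multimodal variational autoencoders (VAEs) reconstruct all modalities from a random subset of them. A theorem of Daunhawer et al.\ asserts that their ELBO therefore misses the log-evidence by at least the conditional entropy of the omitted modalities. We show that this inequality is false in general and replace it with a two-sided result. Up to the entropy of the mixture weights, the optimal gap equals the conditional total correlation of the omitted modalities. On redundant data this yields the original inequality, strengthened by a factor that can be arbitrarily large. We also identify the distribution that near-optimal models generate, and we characterize the gap of importance-weighted objectives for every number of samples. For $n$ independent copies of any finite source, we determine the optimal ELBO up to $o(1)$ nats, and we prove that the number of importance samples needed for a gap of $o(n)$ grows exponentially at a rate given exactly by a conditional Wyner common information.
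\end{abstract}

\section{Introduction}

Multimodal VAEs such as the MMVAE \citep{Shi2019} and the MoPoE-VAE \citep{Sutter2021} learn to handle missing data by encoding a random subset $A$ of the modalities and decoding all of them. Their samples are visibly worse than those of unimodal VAEs. The standard explanation is Theorem~1 of \citet{Daunhawer2022}. If $A$ is drawn from a collection $\cS$ with probability $\omega_A$, and $\bA$ is its complement, that theorem claims that the training objective $\cL_\cS$ of every such model satisfies
\begin{equation}\label{eq:old}
\E\log p(X)\ \ge\ \cL_\cS+\Delta,
\qquad
\Delta=\sum_{A\in\cS}\omega_A\,H(X_\bA\mid X_A).
\end{equation}
The claim is one-sided, concerns the single-sample objective, and makes no statement about the distribution of generated samples.

How much does sub-sampling really cost? We find that \eqref{eq:old} does not hold in general: the ELBO can be exact while $\Delta$ is arbitrarily large. What the model pays for is the \emph{dependence} among the omitted pixels or tokens. Writing $T$ for their average conditional total correlation, we prove that the smallest attainable gap lies between $T$ and $T+\log|\cS|$. When each modality carries its information $s$ times over, $T\ge(s-1)\Delta$, so that for $s\ge2$ inequality \eqref{eq:old} holds with $\Delta$ multiplied by $s-1$.

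The proof shows that $\cL_\cS$ is an ELBO for a corrupted data distribution, in which omitted pixels are resampled independently. This lets us pass from the value of the objective to the samples of its maximizers. We then treat the importance-weighted objectives used in practice, and we obtain exact asymptotics for both kinds of objective in high dimension.

\section{Related work}

The MVAE \citep{Wu2018}, MMVAE and MoPoE-VAE combine unimodal encoders by a product, a mixture and a mixture of products. \citet{Daunhawer2022} placed them in one family and documented the loss of generative quality under sub-sampling. Inequality \eqref{eq:old} is restated by \citet{Hirt2024} and \citet{Senellart2025}, and the limitation it describes motivates later architectures \citep{Palumbo2023,Vo2026}. We know of no earlier correction or matching upper bound.

Two analyses of these models are closest to ours. \citet{Wolff2022} prove that a single cross-reconstruction term is maximized by a decoder that ignores within-class variation. \citet{Yeo2026} propose zero conditional total correlation between modalities as a design criterion, and point out that fitting the prior to latents of small subsets can produce incoherent samples. We determine the optimum of the full objective, in which all subsets share one prior and one decoder. Writing an ELBO as a divergence between joint laws is standard \citep[e.g.,][]{Hirt2024}.

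Several ingredients come from other fields. \citet{Huang2022} show that non-autoregressive predictors lose the conditional total correlation. \citet{Ahmed2026} bound the error of a mixture of product distributions by the total correlation left in its components, and the same argument gives our Lemma~\ref{lem:gamma}(b). For a given proposal and target, importance sampling needs a number of samples exponential in their divergence \citep{Chatterjee2018,Brekelmans2022}; here both are learned. The quantities in our answers are a conditional, multivariate and relaxed form of Wyner's common information \citep{Wyner1975,Liu2010,Lapidoth2016,Gastpar2019}, the common part of \citet{Gacs1973}, and hypergraph entropy \citep{Korner1973,Korner1988}. Table~\ref{tab:overview} compares our results with those of \citet{Daunhawer2022}.

\begin{table}[t]
\centering\small
\caption{Overview. The symbols are defined in Sections~\ref{sec:setup} and~\ref{sec:main}.}
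\label{tab:overview}
\begin{tabular}{llll}
\toprule
 & \citet{Daunhawer2022} & Here, any finite data & Here, $n$ copies\\
\midrule
Optimal ELBO gap & $\ge\Delta$ (false in general) & in $[T,\,T+H(\omega)]$ & $nT+\kappa+o(1)$\\
Zero gap & $\Delta=0$ without sub-sampling & exact criterion & \\
Generated law & experiments & $\KL(\tp\|q_X)$ bounded & converges to $\tp^{(n)}$\\
$N$ importance samples & experiments & two-sided bounds & exact exponent\\
\bottomrule
\end{tabular}
\end{table}

\section{Mixture-based VAEs and their decoders}\label{sec:setup}

Let $X=(X_1,\dots,X_M)\sim p$ consist of $M\ge2$ modalities. Each modality is a non-empty tuple of \emph{units}. There are $d$ units $Y_1,\dots,Y_d$ in total, with finite alphabets $\mathcal Y_j$ of size at least two, and $\cX=\prod_j\mathcal Y_j$. We write $J(\bA)$ for the indices of the units in the modalities outside $A$. Let $\cS$ be a collection of non-empty subsets of $\{1,\dots,M\}$, with positive weights $\omega_A$ that sum to one and have entropy $H(\omega)\le\log|\cS|$. The MMVAE weights the singletons uniformly, and the MoPoE-VAE weights all non-empty subsets uniformly. Appendix~\ref{app:defs} collects further notation.

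\subsection{The objective}

\begin{definition}\label{def:model}
A \emph{model} consists of a prior density $q(z)$ and encoder densities $e_A(z\mid x_A)$, $A\in\cS$, on some latent space, together with a decoder $q(x\mid z)=\prod_{j}q(y_j\mid z)$. It generates the law $q_X(x)=\int q(z)q(x\mid z)\,dz$. Its objective with $N$ importance samples is
\begin{equation}\label{eq:obj}
\cL^N_\cS=\sum_{A\in\cS}\omega_A\,\E\log\frac1N\sum_{k=1}^N\frac{q(Z_k)\,q(X\mid Z_k)}{e_A(Z_k\mid X_A)},
\end{equation}
where, given $X\sim p$, the $Z_k$ are independent draws from $e_A(\cdot\mid X_A)$. Its \emph{gap} is $G_N=\E\log p(X)-\cL^N_\cS$. The \emph{optimal gap} $\Gamma_N$ is the infimum of $G_N$ over all models. A model is \emph{$\varepsilon$-optimal} if $G_1\le\Gamma_1+\varepsilon$.
\end{definition}

The objective $\cL_\cS:=\cL_\cS^1$ is the one in \eqref{eq:old}, and $N>1$ gives its importance-weighted version \citep{Burda2016}. The units describe the decoder. For the usual Laplace or categorical likelihoods they are pixels or tokens. For an unrestricted decoder of each modality they are whole modalities. Some such structure is needed for any lower bound, since otherwise the decoder $q(x\mid z)=p(x)$ closes the gap.

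\citet{Shi2019} use the whole mixture $\sum_{A'}\omega_{A'}e_{A'}$ in the denominator of \eqref{eq:obj}. Call that objective $\bar\cL^N_\cS$. The mixture is at least $\omega_Ae_A$, so
\begin{equation}\label{eq:bar}
\bar\cL^N_\cS\le\cL^N_\cS+H(\omega),
\end{equation}
with equality if different subsets are encoded in disjoint parts of the latent space.

\subsection{Completions and total correlation}

\begin{definition}\label{def:T}
The \emph{completion} of $A$ and the \emph{mixture of completions} are
\[
\tp_A(x)=p(x_A)\prod_{j\in J(\bA)}p(y_j\mid x_A),
\qquad
\tp=\sum_{A\in\cS}\omega_A\tp_A .
\]
The pair $(K,\tX)$ has law $\Pr(K=A,\tX=x)=\omega_A\tp_A(x)$. We set $T=\sum_A\omega_AT_A$, where
\[
T_A=\KL(p\,\|\,\tp_A)=\sum_{j\in J(\bA)}H(Y_j\mid X_A)-H(X_\bA\mid X_A)=\TC(X_\bA\mid X_A).
\]
\end{definition}

A completion keeps the observed modalities and draws each remaining unit separately from its correct conditional law.

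\section{Total correlation limits the multimodal ELBO}\label{sec:main}

\subsection{An intuition and a counterexample}

An encoder that sees only $X_A$ cannot predict what is specific to $X_\bA$. However, the log-evidence $-H(X_A)-H(X_\bA\mid X_A)$ already includes the cost of this information, and \eqref{eq:old} charges for it a second time.

\begin{proposition}\label{prop:false}
For every $b\ge1$ there are data and an MMVAE, with Gaussian prior and encoders and a pixelwise decoder, such that $q_X=p$ and $\cL_\cS=\E\log p(X)$, while $\Delta=b\log2$.
\end{proposition}
\begin{proof}
Take $X_1,X_2$ independent and uniform on $\{0,1\}^b$. Let the prior and both encoders be $\mathcal N(0,1)$, and let the decoder be uniform. Then $\cL_\cS=-2b\log2=\E\log p(X)$.
\end{proof}

Shared information does not rescue \eqref{eq:old}. If we append the same label $C$ to both modalities and use $z=C$ with prior $p(c)$, the ELBO is again exact and $\Delta$ is unchanged. The error lies in the last step of \citet[Appendix~B.5]{Daunhawer2022}. Their argument bounds $-\cL_\cS$ from below by $\sum_A\omega_A\{H(X_A\mid Z_A)+I(X_A;Z_A)\}+\Delta$, where $Z_A$ is the encoding of $X_A$. The expression in braces equals $H(X_A)$, so the total is $H(X)$, not $H(X)+\Delta$.

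There is nevertheless a real obstruction. The cross-reconstruction term is a sum over units, so it involves the omitted modalities only through the marginals $p(y_j\mid x_A)$. Hence the term of $A$ in the objective cannot distinguish $p$ from $\tp_A$.

\subsection{A formalization of the gap}

Our main result turns this observation into an identity. To describe conditional generation, define
\[
\cE=\sum_{A\in\cS}\omega_A\sum_{j\in J(\bA)}\E\,\KL\big(p(y_j\mid X_A)\,\|\,q(y_j\mid Z_A)\big),
\qquad Z_A\sim e_A(\cdot\mid X_A).
\]
This measures how far cross-modal generation is from sampling the completion.

\begin{theorem}\label{thm:main}
For every data distribution and every mixture of subsets, the following hold.
\begin{enumerate}
\item[(a)] Every model has $G_1=T+\sum_A\omega_AD_A$, where $D_A=\KL\big(\tp_A(x)e_A(z\mid x_A)\,\|\,q(z)q(x\mid z)\big)$. Consequently,
\[
\E\log p(X)\ \ge\ \cL_\cS+T+I(K;\tX)+\KL(\tp\,\|\,q_X).
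\]
\item[(b)] The optimal gap satisfies $\;T+I(K;\tX)\le\Gamma_1\le T+H(\omega)$.
\item[(c)] Every model with $G_1\le T+H(\omega)+\varepsilon$, and so every $\varepsilon$-optimal model, satisfies
\[
\KL(\tp\,\|\,q_X)\le\varepsilon+H(K\mid\tX)
\qquad\text{and}\qquad
\cE\le\varepsilon+H(\omega).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The interval in (b) has length $H(K\mid\tX)$. For the MMVAE this is at most $\log M$ in any dimension, and it is close to zero when a completion reveals which modalities were resampled. In that case (c) says that near-optimal models generate $\tp$. The upper bound survives the usual restrictions on encoders, taken one at a time. Put
\[
B=d\log(d+1)+\log|\cX|,
\]
so that $\log B=O(\log d)$ for bounded alphabets.

\begin{proposition}\label{prop:restricted}
Models whose encoders are products of unimodal experts come arbitrarily close to the gap $T+H(\omega)$. Moreover, some model with prior $\mathcal N(0,1)$ and Gaussian encoders $e_A$ has $G_1\le T+H(\omega)+2+\frac12\log(2\log B)$.
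\end{proposition}

This is proved in Appendix~\ref{app:restricted}. We next turn to importance weighting, which lets the omitted modalities select among $N$ proposals. Let $\mathcal M_N$ denote the mixtures of at most $N$ product distributions on the units of $X_\bA$, and define
\begin{align*}
T_A(N)&=\sum_{x_A}p(x_A)\min_{r\in\mathcal M_N}\KL\big(p(x_\bA\mid x_A)\,\|\,r\big),\\
\gamma_A(R)&=\min\big\{\TC(X_\bA\mid X_A,U):\ I(U;X_\bA\mid X_A)\le R\big\},
\end{align*}
where $U$ ranges over finite random variables jointly distributed with $X$. Let $T(N)$ and $\gamma(R)$ be the $\omega$-averages of these quantities. Then $T(1)=\gamma(0)=T$.

\begin{theorem}\label{thm:iw}
For all integers $N\ge1$ and $N'\ge16N\log B$,
\[
\Gamma_N\ \ge\ T(N)\ \ge\ \gamma(\log N)
\qquad\text{and}\qquad
\Gamma_{N'}\ \le\ T(N)+H(\omega)+4 .
\]
The factor $\log B$ cannot be replaced by $o(\log B)$, even for $N=2$ and with a larger additive constant.
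\end{theorem}

The proof is in Appendix~\ref{app:iw}. Both theorems have exact counterparts in high dimension. Let the data be $n$ independent copies of $X$, regarded as $M$ modalities with $nd$ units, and mark the corresponding quantities by $(n)$. Thus $T^{(n)}=nT$ and $\tp^{(n)}=\sum_A\omega_A\tp_A^{\otimes n}$. The constant term of the gap depends on which subsets can use the same latent code.

\begin{definition}\label{def:compatible}
A family $\cF\subseteq\cS$ is \emph{compatible} if the laws $\tp_A$, $A\in\cF$, coincide and, under this law, the units are conditionally independent given some variable $V$ that is almost surely a function of $X_A$ for each $A\in\cF$. The empty family counts as compatible. Let $\kappa$ be the minimum of $I(K;F)$ over random compatible families $F$ with $K\sim\omega$ and $K\in F$ almost surely.
\end{definition}

Singletons are compatible, with $V=X_A$, so $0\le\kappa\le H(\omega)$. If the completions are pairwise distinct, then $F=\{K\}$ and $\kappa=H(\omega)$.

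\begin{theorem}\label{thm:asym}
Fix $p$, $\cS$ and $\omega$.
\begin{enumerate}
\item[(a)] There is a sequence $\eta_n\to0$ such that
\[
nT+\kappa-\eta_n\ \le\ \Gamma_1^{(n)}\ \le\ nT+\kappa ,
\]
and every $\varepsilon$-optimal model with $\varepsilon\le\sqrt n$ has $\KL(\tp^{(n)}\|\,q_X)\le\varepsilon+\eta_n$ and $\cE\le\varepsilon+\eta_n$.
\item[(b)] If $\frac1n\log N_n\to R\in[0,\infty)$, then $\frac1n\Gamma^{(n)}_{N_n}\to\gamma(R)$. In particular, the optimal gap is $o(n)$ if and only if $R\ge\max_{A\in\cS}W_A$, where
\[
W_A=\min\big\{I(U;X_\bA\mid X_A):\ \TC(X_\bA\mid X_A,U)=0\big\}
\]
is the conditional Wyner common information of the omitted units.
\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{app:compatible}--\ref{app:asymb}.

\subsection{Implications of the theorems}

We draw three consequences, proved in Appendix~\ref{app:cors}. The first says exactly when sub-sampling costs nothing. Training on the full set of modalities alone is the special case $V=X$.

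\begin{corollary}\label{cor:zero}
$\Gamma_1=0$ if and only if, under $p$, the units are conditionally independent given a variable $V$ that is almost surely a function of $X_A$ for each $A\in\cS$.
\end{corollary}

The second recovers and strengthens \eqref{eq:old} on redundant data. By Theorem~\ref{thm:main}, that inequality holds for all models if $\Delta\le T$, and fails for some model if $\Delta>T+H(\omega)$.

\begin{corollary}\label{cor:redundant}
Suppose that the units of each modality can be partitioned into $s$ groups, each of which determines that modality. Then every model satisfies, for every $N$,
\[
\E\log p(X)\ \ge\ \cL^N_\cS+(s-1)(\Delta-\log N).
\]
\end{corollary}

For example, images enlarged twofold by pixel repetition have $s=4$, and their ELBO gap is at least $3\Delta$. The third consequence concerns generative quality directly.

\begin{corollary}\label{cor:tv}
For $n$ copies and any $\varepsilon_n$-optimal models with $\varepsilon_n\to0$, the total variation distance between $q_X$ and $p^{\otimes n}$ converges to $\sum_{A:\,T_A>0}\omega_A$.
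\end{corollary}

If $T_A>0$ for every proper subset $A$, the limit is $1$ for the MMVAE and $1-1/(2^M-1)$ for the MoPoE-VAE.

\section{Exactly solvable examples}

We evaluate the results on idealized versions of the benchmarks of \citet{Daunhawer2022}. All values are computed in closed form; we report no experiments.

\subsection{Generative quality and the number of modalities}

As in an idealized PolyMNIST, let a label $C$ be a function of each modality, and let the modalities be independent given $C$. Write $\nu_m=\sum_{A\not\ni m}\omega_A$ for the probability that modality $m$ is omitted. Then
\[
T=\sum_{m}\nu_m\,\TC(X_m\mid C),
\qquad
\tp(x_m)=(1-\nu_m)\,p(x_m)+\nu_m\sum_cp(c)\prod_{j\text{ in modality }m}p(y_j\mid c).
\]
Under $\tp$, a fraction $\nu_m$ of the images is therefore drawn pixel by pixel from a class average. This fraction is $1-1/M$ for the MMVAE and $(2^{M-1}-1)/(2^M-1)$ for the MoPoE-VAE, or $4/5$ and $15/31$ for five modalities. Both increase with $M$, in agreement with the reported decline in quality.

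\subsection{Coherence under random translations}

Let $C$ be a fair bit. Given $C$, let $X_1$ and $X_2$ be independent uniform cyclic shifts of the four-pixel pattern $1100$ if $C=0$, and of $1010$ if $C=1$. Either modality determines $C$, but each of its pixels is a fair bit given the other modality. For the MMVAE, $\Delta=\frac32\log2$ and $T=\frac52\log2$. The two completions differ, so
\[
\Gamma_1^{(n)}=\big(\tfrac52n+1\big)\log2+o(1).
\]
The completions fill the omitted modality with uniform noise. By the bound on $\cE$, cross-modal generation from $o(1)$-optimal models therefore converges to noise that is independent of the label. This proves, in a minimal setting, the loss of coherence observed on Translated-PolyMNIST.

Distinct patterns differ in at least two pixels, so a product distribution supported on them is a point mass. Hence $W_A=H(X_\bA\mid X_A)=\frac32\log2$, and a gap of $o(n)$ takes $2^{3n/2+o(n)}$ importance samples.

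\subsection{One unit per modality}

With two modalities and an unrestricted decoder for each, $T=0$. The optimal MMVAE gap is then at most $\log2$ for every dataset. With three modalities it is unbounded: if $X_1,X_2$ are independent uniform $b$-bit strings and $X_3=X_1\oplus X_2$, then $T=b\log2$.

The constant $\kappa$ can lie strictly between its extremes. Take the MoPoE weights and a dependent pair with full support. All completions equal $p$. Each of $\{1\}$ and $\{2\}$ is compatible with $\{1,2\}$, but they are not compatible with each other, because their common functions are constant. Thus $\Pr(\{1\}\in F)+\Pr(\{2\}\in F)\le1$, and data processing gives $I(K;F)\ge-\sum_A\omega_A\log\Pr(A\in F)\ge\frac23\log2$. Splitting $K=\{1,2\}$ evenly between the two maximal families attains this value. So $\kappa=\frac23\log2$, whereas $I(K;\tX)=0$ and $H(\omega)=\log3$.

\section{Discussion}

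\paragraph{Implications and scope}
The empirical findings of \citet{Daunhawer2022} are unaffected by Proposition~\ref{prop:false}, and our results give them a valid explanation. The results also transfer to the objective of \citet{Shi2019}. The constructions for Theorems~\ref{thm:main}(b), \ref{thm:iw} and~\ref{thm:asym}(b) give equality in \eqref{eq:bar}, so those bounds on the gap hold for $\bar\cL^N_\cS$ after subtracting $H(\omega)$. In particular, Theorem~\ref{thm:main}(c) covers the $\varepsilon$-maximizers of $\bar\cL^1_\cS$.

The proof of $G_N\ge T(N)$ treats each subset separately, so it allows a prior that depends on $A$. The MMVAE+ \citep{Palumbo2023} is of this kind, because it draws the private latents of omitted modalities from auxiliary priors. Its gap is thus at least $T(N)-\log M$. Our conclusions about $q_X$ need a common prior and do not apply to it.

\paragraph{Model selection}
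Likelihood can conceal the defect. The model constructed for Theorem~\ref{thm:main}(b) generates exactly $\tp$. With MoPoE weights, $\tp\ge p/(2^M-1)$, so this model loses less than $M\log2$ nats of log-likelihood in any dimension. Its total variation distance from the data can nevertheless approach $1-1/(2^M-1)$.

\paragraph{Limitations}
We consider population objectives, finite alphabets and a KL weight of one. Our lower bounds hold for every architecture covered by Definition~\ref{def:model}. Our upper bounds assume networks of sufficient capacity, and they do not cover products of experts that are also required to be Gaussian. The statements about $q_X$ concern $N=1$ and are informative only when $\varepsilon$ is small. Finally, we say nothing about whether gradient training reaches the optimum.

\section{Conclusion}

The cost of modality sub-sampling is the dependence among omitted units that the observed modalities leave unexplained. This quantity determines the optimal ELBO up to the entropy of the mixture weights, and in the high-dimensional setting of Theorem~\ref{thm:asym} the maximizers generate the mixture of completions. Importance weighting removes the cost only at the exponential rate set by Wyner's common information. A natural next question is which distribution is learned below that rate.

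\appendix

\section{Definitions}\label{app:defs}

Logarithms are natural. Entropy $H$, mutual information $I$ and relative entropy $\KL$ have their usual meanings, and we use their chain rules and data processing inequalities freely. Latent spaces are standard Borel, and densities refer to a $\sigma$-finite measure $dz$. The conditional total correlation \citep{Watanabe1960} of a tuple $Y_J$ of units is
\[
\TC(Y_J\mid U)=\sum_{j\in J}H(Y_j\mid U)-H(Y_J\mid U)=\E\min_{r\text{ product}}\KL\big(p(y_J\mid U)\,\|\,r\big).
\]
It vanishes exactly when the units are conditionally independent given $U$. If $K\sim\omega$ and $S$ has law $P_A$ given $K=A$, then for any law $Q$ the chain rule gives
\begin{equation}\label{eq:comp}
\sum_A\omega_A\KL(P_A\|Q)=I(K;S)+\KL\Big(\sum_A\omega_AP_A\,\Big\|\,Q\Big).
\end{equation}
Importance weights have finite mean, so the expectations of their logarithms exist in $[-\infty,\infty)$.

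For a product distribution $r$ on some of the units, let $r^\circ$ be obtained by mixing each factor with the uniform law, giving the latter weight $1/(d+1)$. Since $(1+1/d)^d\le e$,
\begin{equation}\label{eq:smooth}
r^\circ\ge r/e\qquad\text{and}\qquad r^\circ\ge e^{-B}.
\end{equation}
Note that $B>3$, because $d\ge2$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Given a model, let $(K,\tX,Z)$ have density $\omega_A\tp_A(x)e_A(z\mid x_A)$, and put $D=\sum_A\omega_AD_A$.

\begin{lemma}\label{lem:D}
$D\ge I(K;\tX,Z)+\KL(\tp\,\|\,q_X)$ and $D\ge I(K;Z)+\cE$.
\end{lemma}
\begin{proof}
For the first inequality, apply \eqref{eq:comp} to $S=(\tX,Z)$ and marginalize $z$ in the last term. For the second, the chain rule gives
\begin{equation}\label{eq:chain}
D_A=\KL\big(p(x_A)e_A(z\mid x_A)\,\|\,q(z)q(x_A\mid z)\big)
+\sum_{j\in J(\bA)}\E\,\KL\big(p(y_j\mid X_A)\,\|\,q(y_j\mid Z_A)\big).
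\end{equation}
The sums over $j$ average to $\cE$. The first term is at least the divergence of the law of $Z_A$ from the prior, and these divergences average to at least $I(K;Z)$ by \eqref{eq:comp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The term of $A$ in $\cL_\cS$ is
\[
\E\log\frac{q(Z_A)q(X_A\mid Z_A)}{e_A(Z_A\mid X_A)}+\sum_{j\in J(\bA)}\E\log q(Y_j\mid Z_A).
\]
Each expectation involves only $(X_A,Z_A)$ or $(X_A,Y_j,Z_A)$ for one $j$. The laws of these variables do not change when $p$ is replaced by $\tp_A$. The term therefore equals
\[
\E_{\tp_Ae_A}\log\frac{q(z)q(x\mid z)}{e_A(z\mid x_A)}=-H(\tp_A)-D_A .
\]
Since $H(\tp_A)=H(X_A)+\sum_{j\in J(\bA)}H(Y_j\mid X_A)=H(X)+T_A$, we obtain $G_1=T+D$. The inequality follows from Lemma~\ref{lem:D}.

(b) The lower bound follows from (a). For the upper bound we use the following \emph{tagged model}. Its latent is $z=(A,x_A)$, with prior $\omega_Ap(x_A)$. The encoder $e_A$ outputs $(A,x_A)$. The decoder copies $x_A$ and draws every other unit from $p(y_j\mid x_A)$. Then $D_A=\log(1/\omega_A)$, so $G_1=T+H(\omega)$. This model has $q_X=\tp$.

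(c) By (a), $D\le H(\omega)+\varepsilon$. Both claims follow from Lemma~\ref{lem:D}, as $H(\omega)-I(K;\tX)=H(K\mid\tX)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:restricted}}\label{app:restricted}

\begin{proof}
\emph{Products of experts.} Let $z=(z_1,\dots,z_M)$, where $z_m$ is a value of $X_m$ or a symbol $*$. Identify $(A,x_A)$ with the vector that equals $x_A$ on $A$ and $*$ elsewhere. Extend the decoder of the tagged model arbitrarily to the other vectors. Then mix its prior and each decoder factor with the uniform law, with weight $\zeta>0$. Define the experts
\[
e_m(z\mid x_m)=\mathbf 1\{z_m=x_m\}\prod_{m'\ne m}h_{m'}(z_{m'}),
\]
where each $h_{m'}$ is a strictly positive law with $h_{m'}(*)=1-\delta$. As $\delta\to0$, the normalized product of the experts in $A$ converges to the point mass at $(A,x_A)$. This remains true if the prior is included as a further expert. The latent space is finite and the prior and decoder are positive, so the objective is continuous in the encoders. Letting $\delta\to0$ and then $\zeta\to0$ recovers the gap of the tagged model.

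\emph{Gaussian encoders.} Partition $[-1,1]$ into one interval for each pair $(A,x_A)$ with $w:=\omega_Ap(x_A)>0$, giving it length $2w$. Let $\mu$ be its midpoint, $\tau=\sqrt{2\log B}\ge1$ and $\sigma=w/\tau$. Use the encoder $\mathcal N(\mu,\sigma^2)$. Because $|\mu|+\sigma\le1$, its divergence from $\mathcal N(0,1)$ is
\[
\log(1/\sigma)+\tfrac12(\mu^2+\sigma^2-1)\le\log(\tau/w).
\]
On this interval decode with $r^\circ$, where $r$ is the decoder of the tagged model at $(A,x_A)$. Outside $[-1,1]$ decode uniformly. The encoding leaves its interval with probability at most $e^{-\tau^2/2}=1/B$. By \eqref{eq:smooth}, the expected log-likelihood of $x$ is thus at least $\log r(x)-2$. Since $w\,r(x)=\omega_A\tp_A(x)$, the term of $A$ in $\cL_\cS$ is at least $\log\omega_A-H(X)-T_A-2-\log\tau$. Averaging over $A$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iw}}\label{app:iw}

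\begin{lemma}\label{lem:gamma}
(a) The minima defining $\gamma_A$ and $W_A$ are attained, $\gamma_A$ is continuous and non-increasing on $[0,\infty)$, and $\gamma_A(0)=T_A$. (b) $T_A(N)\ge\gamma_A(\log N)$. (c) $\gamma_A^{(n)}(nR)\ge n\gamma_A(R)$.
\end{lemma}
\begin{proof}
(a) Choosing $U$ amounts to writing $p$ as a finite mixture of laws $p(\cdot\mid u)$. Both $H(X_\bA\mid X_A,U)$ and $\TC(X_\bA\mid X_A,U)$ are averages of continuous functions of $p(\cdot\mid u)$. Their attainable pairs thus form a slice of the convex hull of a compact subset of Euclidean space, which is compact and convex. Hence the minima are attained, and $\gamma_A$ is convex, non-increasing and lower semicontinuous, so it is continuous. If $I(U;X_\bA\mid X_A)=0$, then conditioning on $U$ does not change the law of $X_\bA$ given $X_A$. This gives $\gamma_A(0)=T_A$.

(b) For each $x_A$ let $r=\sum_{i=1}^N\alpha_ir_i$ be an optimal mixture. Define $U$ by $\Pr(U=i\mid x)=\alpha_ir_i(x_\bA)/r(x_\bA)$. Then
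\[
\KL\big(p(x_\bA\mid x_A)\,\|\,r\big)
=\KL\big(p(i,x_\bA\mid x_A)\,\|\,\alpha_ir_i(x_\bA)\big)
\ge\sum_ip(i\mid x_A)\,\KL\big(p(x_\bA\mid x_A,i)\,\|\,r_i\big).
\]
Averaging gives $T_A(N)\ge\TC(X_\bA\mid X_A,U)$, and $I(U;X_\bA\mid X_A)\le\log N$.

(c) Denote the copies by $X^1,\dots,X^n$. Given $U$, let $U_t$ consist of $U$, all $X_A^{t'}$ with $t'\ne t$, and all $X_\bA^{t'}$ with $t'<t$. The chain rule gives
\[
H(X_\bA^{1:n}\mid X_A^{1:n},U)=\sum_tH(X^t_\bA\mid X^t_A,U_t).
\]
By independence of the copies, $I(U;X_\bA^{1:n}\mid X_A^{1:n})=\sum_tI(U_t;X_\bA^t\mid X_A^t)$. Also $H(Y_j^t\mid X_A^{1:n},U)\ge H(Y_j^t\mid X_A^t,U_t)$, so
\[
\TC(X_\bA^{1:n}\mid X_A^{1:n},U)\ge\sum_t\TC(X^t_\bA\mid X_A^t,U_t).
\]
Now take $t$ uniform and independent of everything else, and use $(t,U_t)$ as the auxiliary variable for $X^t\sim p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iw}]
\emph{Lower bound.} Fix $A$. Put $a_k=q(Z_k)q(X_A\mid Z_k)/e_A(Z_k\mid X_A)$ and $\bar a=\frac1N\sum_ka_k$. We may assume $\bar a>0$ almost surely, since otherwise the objective is $-\infty$. The average in \eqref{eq:obj} equals $\bar a\cdot\hat r(X_\bA)$, where
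\[
\hat r(x_\bA)=\sum_k\frac{a_k}{N\bar a}\,q(x_\bA\mid Z_k)
\]
belongs to $\mathcal M_N$ and depends only on $(X_A,Z_{1:N})$. We have $\E[\bar a\mid X_A]\le q_X(X_A)$, so Jensen's inequality gives $\E\log\bar a\le\E\log q_X(X_A)\le-H(X_A)$. Given $(X_A,Z_{1:N})$, the law of $X_\bA$ is still $p(\cdot\mid X_A)$. The term of $A$ in $\cL^N_\cS$ is therefore at most
\begin{equation}\label{eq:iwlower}
-H(X)-\E\,\KL\big(p(x_\bA\mid X_A)\,\|\,\hat r\big)\ \le\ -H(X)-T_A(N).
\end{equation}
Average over $A$ and apply Lemma~\ref{lem:gamma}(b).

\emph{Upper bound.} For each $(A,x_A)$ take an optimal mixture $r=\sum_{i=1}^N\alpha_ir_i$, and put $\alpha'_i=\frac12(\alpha_i+\frac1N)$. Use the latent $z=(A,x_A,i)$ with prior $\omega_Ap(x_A)\alpha_i'$. The encoder draws $i\sim\alpha'$. The decoder copies $x_A$ and draws $x_\bA$ from $r_i^\circ$. The importance weight is then $\omega_Ap(x_A)r_i^\circ(x_\bA)$.

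Fix $x$ with $p(x)>0$. Let $S$ be the average of $N'$ independent copies of $r_i^\circ(x_\bA)$ with $i\sim\alpha'$, and let $\mu=\E S$. By \eqref{eq:smooth}, $\mu\ge r(x_\bA)/(2e)$ and $S\ge e^{-B}$. Since $\alpha_i'\ge1/(2N)$, each copy lies in $[0,2N\mu]$. The multiplicative Chernoff bound gives
\[
\Pr(S\le\mu/2)\le\exp\big(-N'/(16N)\big)\le1/B .
\]
Hence $\E\log S\ge\log(\mu/2)-1\ge\log r(x_\bA)-4$. The term of $A$ is thus at least $\log\omega_A-H(X)-T_A(N)-4$, as required.

\emph{The logarithmic factor.} Use MMVAE weights. Let $X_1$ be a fair bit, and let $X_2$ consist of $s\ge2$ units that all equal a second, independent fair bit. Then $T(2)=0$ and $\log B=O(\log s)$. A product distribution $r$ on $\{0,1\}^s$ satisfies $r(0^s)r(1^s)\le4^{-s}$, so it gives mass at most $2^{-s}$ to one of the two strings. Consider any model with $N'$ samples, and $A=\{1\}$. Given $X_1$, with probability at least $2^{-N'}$ all the laws $q(x_2\mid Z_k)$ give mass at most $2^{-s}$ to the same string, and then so does $\hat r$. On that event the divergence in \eqref{eq:iwlower} is at least $(s/2-1)\log2$. Therefore $\Gamma_{N'}\ge2^{-N'-1}(s/2-1)\log2$, and a bounded gap requires $N'\ge\log_2s-O(1)$.
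\end{proof}

\subsection{A test for compatibility}\label{app:compatible}

Let $\mathcal P$ be the compact set of product distributions $r=\prod_jr_j$ on $\cX$, and let $p_{\min}$ be the least positive value of $p$. For $p(x_A)>0$ define
\[
\psi_A(x_A,r)=\frac{r(x_A)}{p(x_A)}\exp\Big(-\sum_{j\in J(\bA)}\KL\big(p(y_j\mid x_A)\,\|\,r_j\big)\Big).
\]
The exponential is a constant times a product of positive powers of the $r_j(y_j)$. Thus $\psi_A$ is continuous in $r$, with values in $[0,1/p_{\min}]$. For a probability measure $\pi$ on $\mathcal P$, set
\[
\psi_A(x_A,\pi)=\int\psi_A(x_A,r)\,d\pi(r),
\qquad
g_A(\pi)=-\E\log\frac{1+\psi_A(X_A,\pi)}2 .
\]
We have $\E\psi_A(X_A,\pi)\le1$. By Jensen's inequality $g_A(\pi)\ge0$, with equality only if $\psi_A(\cdot,\pi)\equiv1$. The next lemma adapts the classical double Markovity argument \citep[see][]{CK2011}.

\begin{lemma}\label{lem:compatible}
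There is $c_0>0$, depending only on $p$ and $\cS$, such that $\cF(\pi)=\{A\in\cS:g_A(\pi)<c_0\}$ is compatible for every $\pi$.
\end{lemma}
\begin{proof}
We first show that a non-empty family $\cF$ is compatible if some $\pi$ has $g_A(\pi)=0$ for all $A\in\cF$. Draw $\Theta\sim\pi$ and then $X'\sim\Theta$. For $A\in\cF$,
\[
1=\E\psi_A(X_A,\pi)
=\E\Big[\mathbf 1\{p(X_A')>0\}\exp\Big(-\sum_{j\in J(\bA)}\KL\big(p(y_j\mid X'_A)\,\|\,\Theta_j\big)\Big)\Big].
\]
So almost surely $p(X'_A)>0$ and $\Theta_j=p(y_j\mid X_A')$ for all $j\in J(\bA)$. The identity $\psi_A(x_A,\pi)=1$ now reads $\Pr(X_A'=x_A)=p(x_A)$. Given $(\Theta,X_A')$, the remaining units have law $\prod_{j\in J(\bA)}p(y_j\mid X_A')$. Consequently $X'\sim\tp_A$, and $\Theta$ is independent of $X'$ given $X_A'$. In particular, the completions of the members of $\cF$ coincide.

Let $A_0=\bigcap_{A\in\cF}A$. Let $V=v(X')$ be the pair consisting of $X'_{A_0}$ and the conditional law of $\Theta$ given $X'$. By the conditional independence just shown, $V$ is a function of $X_A'$ for each $A\in\cF$. Since $V$ determines the conditional law of $\Theta$ given $X'$, the variables $\Theta$ and $X'$ are also independent given $V$.

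For $\pi$-almost every $r$, the support of $r$ is a product set contained in the support of $X'$. Within this set, changing a unit of a modality outside $A_0$ leaves $x_A$ unchanged for some $A\in\cF$, and so it leaves $v(x)$ unchanged. On the support of $r$, the level sets of $v$ are therefore exactly those of $x\mapsto x_{A_0}$. It follows that the law of $X'$ given $(\Theta,V)$ is $\Theta$ conditioned on the value of $x_{A_0}$, which is a product distribution. This is also the law of $X'$ given $V$, so $\cF$ is compatible.

Finally, each $g_A$ is continuous on the weakly compact set of probability measures on $\mathcal P$. For every incompatible $\cF$ we thus have $\min_\pi\max_{A\in\cF}g_A(\pi)>0$. Let $c_0$ be the least of these finitely many numbers, or $1$ if there are none.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asym}(a)}\label{app:asyma}

\begin{proof}
By Theorem~\ref{thm:main}(a), a model for $n$ copies has gap $nT+D$.

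\emph{Upper bound.} Let $(K,F)$ attain $\kappa$. For each non-empty compatible $\cF$, let $\tp_\cF(x,v)$ be the joint law of the common completion and its variable $V$. Use the latent $z=(\cF,v^{1:n})$, with prior $\Pr(F=\cF)\prod_t\tp_\cF(v^t)$ and decoder $\prod_t\tp_\cF(x^t\mid v^t)$. This decoder factorizes over units. The encoder $e_A$ draws $\cF$ from the law of $F$ given $K=A$ and computes each $v^t$ from $x_A^t$. Then $D_A$ is the divergence of that conditional law from the law of $F$, so $D=I(K;F)=\kappa$.

\emph{Lower bound.} Take an $\varepsilon$-optimal model with $\varepsilon\le\sqrt n$, so that $D\le\kappa+\varepsilon$. We show that its latent determines a compatible family which contains $K$ with high probability. Write the decoder at $z$ as $r_z^1\otimes\dots\otimes r_z^n$ with $r_z^t\in\mathcal P$, and let $\pi_z$ be the empirical measure of $r_z^1,\dots,r_z^n$. Fix $A$. Equation \eqref{eq:chain} can be written as
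\begin{equation}\label{eq:Dpsi}
-D_A=\E\log\Big[\frac{q(Z_A)}{e_A(Z_A\mid X_A^{1:n})}\prod_{t=1}^n\psi_A(X_A^t,r^t_{Z_A})\Big].
\end{equation}
Put $\lambda_z(x_A)=2/(1+\psi_A(x_A,\pi_z))$. For each fixed $z$, the inequality of arithmetic and geometric means gives
\[
\prod_{t=1}^n\E\big[\lambda_z(X_A)\psi_A(X_A,r_z^t)\big]
\le\Big(\E\,\frac{2\psi_A(X_A,\pi_z)}{1+\psi_A(X_A,\pi_z)}\Big)^n\le1 .
\]
The last step holds because $u\mapsto2u/(1+u)$ is concave and increasing and $\E\psi_A\le1$. By \eqref{eq:Dpsi}, Jensen's inequality and independence of the copies,
\begin{equation}\label{eq:dv}
\E\sum_t\log\lambda_{Z_A}(X_A^t)-D_A
\le\log\int q(z)\prod_t\E\big[\lambda_z(X_A)\psi_A(X_A,r_z^t)\big]\,dz\le0 .
\end{equation}
Let $\hat p_A$ be the empirical law of $X_A^1,\dots,X_A^n$, and let $p_A$ be the law of $X_A$. Since $|\log\lambda_z|\le\Lambda:=\log(2/p_{\min})$, we have, for all $z$ simultaneously,
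\[
\frac1n\sum_t\log\lambda_z(X_A^t)\ge g_A(\pi_z)-\Lambda\|\hat p_A-p_A\|_1 .
\]
Moreover, $\E\|\hat p_A-p_A\|_1\le\sum_{x_A}\sqrt{p(x_A)/n}\le\sqrt{|\cX|/n}$. Together with \eqref{eq:dv} this yields
\[
\E\,g_A(\pi_{Z_A})\le D_A/n+\Lambda\sqrt{|\cX|/n}.
\]
Let $(K,Z)$ be as in Appendix~\ref{app:main} and set $F=\cF(\pi_Z)$, which is compatible by Lemma~\ref{lem:compatible}. Averaging over $A$ and applying Markov's inequality,
\[
\Pr(K\notin F)\le\delta_n:=\frac1{c_0}\Big(\frac{\kappa+\sqrt n}{n}+\Lambda\sqrt{|\cX|/n}\Big)\longrightarrow0 .
\]

Let $\kappa(\delta)$ be the minimum in Definition~\ref{def:compatible} under the relaxed constraint $\Pr(K\notin F)\le\delta$. The joint laws of $(K,F)$ form a compact set on which mutual information is continuous, so $\kappa(\delta)\to\kappa$ as $\delta\to0$. Put $\eta_n=\kappa-\kappa(\delta_n)$. Then $I(K;Z)\ge I(K;F)\ge\kappa-\eta_n$, and Lemma~\ref{lem:D} gives
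\[
\kappa+\varepsilon\ \ge\ D\ \ge\ \kappa-\eta_n+\max\big\{\KL(\tp^{(n)}\|\,q_X),\ \cE\big\}.
\]
This proves the claims about $\varepsilon$-optimal models. The infimum defining $\Gamma_1^{(n)}$ may be restricted to such models, so $\Gamma_1^{(n)}\ge nT+\kappa-\eta_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asym}(b)}\label{app:asymb}

\begin{proof}
Theorem~\ref{thm:iw} and Lemma~\ref{lem:gamma} give $\frac1n\Gamma^{(n)}_{N_n}\ge\gamma(\frac1n\log N_n)\to\gamma(R)$. If $R=0$, the tagged model supplies the matching upper bound, because its encoders are deterministic and its gap is $nT+H(\omega)$ for every $N$. For $R>0$ we use a second-moment form of the covering argument of \citet{Wyner1975}.

Fix $0<R'<R$, $0<\delta<R-R'$ and $0<\zeta<1$. For each $A$ choose $U$ attaining $\gamma_A(R')$, and write $\iota=I(U;X_\bA\mid X_A)\le R'$. Define
\[
r(x_\bA\mid x_A,u)=\prod_{j\in J(\bA)}\Big[(1-\zeta)\,p(y_j\mid x_A,u)+\frac{\zeta}{|\mathcal Y_j|}\Big],
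\qquad
\rho=\E\log r(X_\bA\mid X_A,U).
\]
Then $\rho\ge-\sum_{j\in J(\bA)}H(Y_j\mid X_A,U)+d\log(1-\zeta)$, and therefore
\begin{equation}\label{eq:rho}
\rho-\iota\ge-H(X_\bA\mid X_A)-\gamma_A(R')+d\log(1-\zeta).
\end{equation}
Bold letters denote $n$-tuples, and all laws are extended to them as products. Use the latent $z=(A,\mathbf x_A,\mathbf u)$ with prior $\omega_Ap(\mathbf x_A)p(\mathbf u\mid\mathbf x_A)$. The encoder draws $\mathbf u\sim p(\cdot\mid\mathbf x_A)$. The decoder copies $\mathbf x_A$ and draws $\mathbf x_\bA$ from $r(\cdot\mid\mathbf x_A,\mathbf u)$. The importance weight is $\omega_Ap(\mathbf x_A)\,r(\mathbf x_\bA\mid\mathbf x_A,\mathbf u)$.

Let $\ell=p(\mathbf u\mid\mathbf x)/p(\mathbf u\mid\mathbf x_A)$, and let $\mathcal G$ be the set of pairs $(\mathbf x,\mathbf u)$ with
\[
\ell\le e^{n(\iota+\delta)}
\qquad\text{and}\qquad
r(\mathbf x_\bA\mid\mathbf x_A,\mathbf u)\ge e^{n(\rho-\delta)}.
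\]
By the law of large numbers, $\mathcal G$ has probability tending to one under $p(\mathbf x,\mathbf u)$. Let $\xi_k$ be the value of $\ell\,\mathbf 1_{\mathcal G}$ at the data $\mathbf X$ and the $k$th encoder sample $\mathbf U_k$. Given $\mathbf X$, the $\xi_k$ are independent and identically distributed. Their mean is $p(\mathcal G\mid\mathbf X)$, which tends to one in probability, and their variance is at most $e^{n(\iota+\delta)}=o(N_n)$. By Chebyshev's inequality, their average is at least $\frac12$ with probability tending to one. On this event,
\[
\frac1{N_n}\sum_kr(\mathbf X_\bA\mid\mathbf X_A,\mathbf U_k)
\ \ge\ e^{n(\rho-\iota-2\delta)}\,\frac1{N_n}\sum_k\xi_k
\ \ge\ \tfrac12\,e^{n(\rho-\iota-2\delta)} .
\]
The left side is always at least $(\zeta^d/|\cX|)^n$, so its expected logarithm is at least $n(\rho-\iota-2\delta)-o(n)$. By \eqref{eq:rho},
\[
\limsup_n\tfrac1n\Gamma^{(n)}_{N_n}\le\gamma(R')+2\delta-d\log(1-\zeta).
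\]
Let $\delta,\zeta\to0$ and then $R'\to R$, using the continuity of $\gamma$. Finally, since the minima are attained, $\gamma_A(R)=0$ if and only if $R\ge W_A$.
\end{proof}

\subsection{Proofs of the corollaries}\label{app:cors}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
If such a $V$ exists, take $z=V$ with prior $p(v)$ and decoder $p(x\mid v)$. Every importance weight equals $p(x)$, so the gap is zero.

Conversely, let $\Gamma_1=0$. By Theorem~\ref{thm:main}, $T=0$, so every completion equals $p$, and some model has $D_A<2c_0$ for all $A$. Let $\pi$ be the law of the decoder $q(\cdot\mid z)\in\mathcal P$ when $z$ is drawn from the prior. Apply Jensen's inequality to \eqref{eq:Dpsi} with $n=1$, conditionally on $X_A$, and use $\sqrt\psi\le(1+\psi)/2$. This gives
\[
-D_A\le\E\log\psi_A(X_A,\pi)\le-2g_A(\pi).
\]
Hence $\cF(\pi)=\cS$. By Lemma~\ref{lem:compatible} this family is compatible, which provides $V$.
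\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:redundant}]
For $i=1,\dots,s$, merge the $i$th groups of all modalities outside $A$. This partitions $J(\bA)$ into $s$ groups, each of which determines $X_\bA$. For every $U$, subadditivity of entropy gives $\sum_{j\in J(\bA)}H(Y_j\mid X_A,U)\ge s\,H(X_\bA\mid X_A,U)$. Hence
\[
\TC(X_\bA\mid X_A,U)\ge(s-1)\big(H(X_\bA\mid X_A)-I(U;X_\bA\mid X_A)\big).
\]
So $\gamma(\log N)\ge(s-1)(\Delta-\log N)$, and Theorem~\ref{thm:iw} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
By Theorem~\ref{thm:asym}(a) and Pinsker's inequality, the total variation distance between $q_X$ and $\tp^{(n)}$ tends to zero. Let $w=\sum_{A:\,T_A>0}\omega_A$. Since $\tp_A=p$ exactly when $T_A=0$, the distance between $\tp^{(n)}$ and $p^{\otimes n}$ is at most $w$. Choose a closed ball of positive radius around $p$ that contains no completion other than $p$. By the law of large numbers, the probability that the empirical law of the $n$ copies lies in this ball tends to $1$ under $p^{\otimes n}$ and to $1-w$ under $\tp^{(n)}$. The distance therefore converges to $w$.
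\end{proof}

\end{document}
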